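# The Accuracy Needed to Find Strong ε-Pareto Optimal Policies without Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ agents, with returns in $[0,1]$, want to replace their joint policy. The new policy should cost no agent more than $\varepsilon$, and it should be as good, up to $\varepsilon$ for every agent, as some strong Pareto optimal policy. We determine how accurately the returns must be known for this to be possible. We assume only that the set of attainable return vectors is closed. For $n\ge3$ and $\varepsilon\le n^{-4}$, the largest worst-case error that a deterministic method can tolerate is $\Theta\big(\varepsilon/(n^2\log(1/\varepsilon))\big)$, with absolute constants. For two agents it is $\Theta(\varepsilon)$. In contrast, every fixed scalarization needs error $O(\varepsilon^2)$ when $n\ge3$. If a constant failure probability is allowed, error of order $\varepsilon/(n\log(1/\varepsilon))$ suffices. We also give a randomized reduction to polynomially many calls of any global approximate feasibility solver. In a tabular Markov game with known rewards and a simulator, our bounds give sample complexity of order $\varepsilon^{-2}$ in $\varepsilon$, up to logarithms, even for nonconvex classes such as independent stationary policies.

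## 1 Introduction

When the agents in multi-agent reinforcement learning (MARL) have different rewards, a natural goal is a joint policy under which nobody can gain unless somebody loses. This is strong Pareto optimality. Multi-objective methods such as MGDA [1] usually guarantee only the weak form, in which the agents cannot all gain at once [2, 3].

Le and Ta [4] showed that the difference matters in MARL. Once one agent has reached its best return, the joint policy is weakly optimal however badly the others do. They proposed MGDA++ and measured its output by whether it is as good, up to $\varepsilon$, as an exactly Pareto optimal solution. Their analysis treats two smooth convex objectives, and they leave more objectives open.

Convexity is the more serious restriction, because the return vectors of independent policies need not form a convex set, even in a matrix game. Moreover, a learner knows the returns only approximately. Strong Pareto optimality is unstable under such errors: an arbitrarily small change in one agent's return can turn a trade-off into a free gain for another agent. The usual remedy is to maximize a strictly increasing scalarization. As we show, this requires errors of order $\varepsilon^2$.

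This paper shows that the true cost of strong optimality, in the sense of [4], is a logarithm rather than a square, and that convexity is not needed. The idea is to give up on identifying a Pareto optimal policy. We instead find a policy that is almost as good as *every* improvement of some earlier policy. One of those improvements is Pareto optimal, and we never need to know which.

For returns in $[0,1]$ and a closed set of return vectors, our contributions are:

- We find the optimal accuracy for deterministic methods, up to absolute constants. It is $\varepsilon/(n^2\log(1/\varepsilon))$ for $n\ge3$ and $\varepsilon\le n^{-4}$, and $\varepsilon$ for $n=2$ (Theorem 10).
- We show that repeatedly optimizing for a random agent, while approximately protecting the others, succeeds with high probability at accuracy of order $\varepsilon/(n^2\log(1/\varepsilon))$. It uses $O(n^2\log(1/\varepsilon))$ rounds and any global approximate feasibility solver (Theorem 3).
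- We show that, given estimates for all policies, allowing a constant failure probability saves a factor $n$ (Theorem 4). For $n\ge3$ and $\varepsilon\le n^{-20}$, this is optimal up to a factor $\log(n\log(1/\varepsilon))$ (Theorem 9).
- We derive a sample bound with the single-agent exponent $\varepsilon^{-2}$ for tabular Markov games with known rewards and a simulator, for any policy class with a closed return set (Corollary 6).

These results concern accuracy, oracle calls and samples. They do not make nonconvex optimization computationally easy.

## 2 Background and Motivations

### 2.1 Problem settings of MARL

A Markov game has $n\ge2$ agents, a finite state space $\mathcal S$, a finite joint action space $\mathcal A$, a transition kernel $P$, a known initial distribution, rewards $r^i:\mathcal S\times\mathcal A\to[0,1]$ and a discount $\gamma\in[0,1)$. The normalized return of agent $i$ under a joint policy $x$ is
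$$J_i(x)=(1-\gamma)\,\mathbb E_x\sum_{t\ge0}\gamma^t r^i(s_t,a_t)\in[0,1].$$
The agents choose from a class $X$ of joint policies, and optimality is relative to $X$. Except in Section 3.3, $X$ can be any set and $J=(J_1,\dots,J_n)$ any map satisfying the following assumption, which is in force throughout.

**Assumption 1.** $J(X)$ is a closed subset of $[0,1]^n$.

It holds for independent stationary policies, for deterministic stationary policies, and for stationary policies that depend continuously on a parameter in a compact set.

### 2.2 Problem settings of multi-objective optimization

**Notations.** All objectives are maximized and $\varepsilon\in(0,1)$. We write $[n]=\{1,\dots,n\}$, $q^i$ for a coordinate of a vector $q$, and $\preceq$ for the coordinatewise order. A scalar added to a vector is added to each coordinate. The vector $q[i\leftarrow v]$ is $q$ with coordinate $i$ replaced by $v$.

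**Definition 1.** A solution $y$ *dominates* $x$ if $J(y)\succeq J(x)$ and $J(y)\ne J(x)$. A solution is *(strong) Pareto optimal* if nothing dominates it. It is *weakly Pareto optimal* if no solution is strictly better in every coordinate.

**Definition 2.** Following [4], $z$ is *$\varepsilon$-Pareto optimal* if $J(z)\succeq J(y)-\varepsilon$ for some Pareto optimal $y$. It is an *$\varepsilon$-Pareto improvement* of a starting solution $x_0$ if, in addition, $J(z)\succeq J(x_0)-\varepsilon$.

The first condition is one-sided, like the usual notion of near-optimality: $z$ itself may be dominated. The second is an approximate form of the common descent property of MGDA. Without it, one could maximize $\sum_iJ_i$ and sacrifice some agents entirely.

A vector $q$ is *attainable* if $J(x)\succeq q$ for some $x$. Its *ideal point* $u(q)$ then has coordinates
$$u^i(q)=\max\{J_i(y):J(y)\succeq q\}.$$
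Maximizing $\sum_iJ_i(y)$ subject to $J(y)\succeq q$ shows that
$$\text{every attainable } q \text{ has a Pareto optimal } y \text{ with } q\preceq J(y)\preceq u(q).\tag{1}$$

We consider two kinds of inexact access to $J$, for an error $\eta>0$.

**Definition 3.** An *$\eta$-estimate* is a map $\hat J:X\to[0,1]^n$ with finitely many values such that $\|\hat J(x)-J(x)\|_\infty\le\eta$ for all $x$. A *selection rule* sees $X,x_0,\hat J,\varepsilon,\eta$ and returns a solution. It *succeeds* if that solution is an $\varepsilon$-Pareto improvement of $x_0$ for the true $J$. We write $\eta^*(n,\varepsilon)$ for the supremum of the $\eta$ at which some deterministic rule succeeds on every instance.

Finiteness can be arranged by rounding.

**Definition 4.** An *$\eta$-gap oracle* receives $q\in\mathbb R^n$. It either returns an $x$ with $J(x)\succeq q-\eta$, or correctly reports that $q$ is not attainable.

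This is the additive form of the gap problem of Papadimitriou and Yannakakis [5]. It can be implemented by approximately minimizing $\max_i(q^i-J_i(x))$, whose exact minimizers are in general only weakly optimal. An $\eta$-estimate also gives a $2\eta$-gap oracle: return an $x$ with $\hat J(x)\succeq q-\eta$ if there is one.

### 2.3 The difficulty of finding strong Pareto optimality with current methods

MGDA++ discards gradients whose norm is below a threshold, and moves along the shortest convex combination of the rest. This does not extend to three objectives. Minimize $(a-1)^2$, $(a+1)^2$ and $b^2$ from $(a,b)=(0,1)$. All three gradients have norm $2$, so all or none are discarded. The first two cancel, so the method never moves. The third objective stays at $1$, although it equals $0$ at every Pareto optimal point.

The other standard approach is scalarization. We call a rule a *scalarization* if it fixes a total order on $[0,1]^n$, possibly depending on $\varepsilon$, $\eta$ and $\hat J(x_0)$, and returns a solution whose estimate ranks highest. With fixed tie-breaking, this covers weighted sums, augmented and smoothed Tchebycheff functions [6, 7], Nash products, penalty functions, and the lexicographic and leximin orders.

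**Proposition 1.** *Let $n\ge3$, $\varepsilon\le1/8$ and $\eta\ge8\varepsilon^2$. Every scalarization fails on some instance with at most four solutions.*

*Proof.* Set all coordinates after the third to zero. Let $K=\lfloor1/(2\varepsilon)\rfloor-1\ge1/(4\varepsilon)$ and $\lambda=2\varepsilon/K\le\eta$. Put $b=(1,0,0)$ and, for $0\le k\le K$,
$$p_k=\big(1-k\lambda,\ 2\varepsilon(k+1),\ 0\big),\qquad p'_k=\big(1-k\lambda,\ 0,\ 2\varepsilon(k+1)\big).$$
All instances below have $\hat J(x_0)=b$, so they share one order. By symmetry, assume that the highest of these vectors is $b$ or some $p_k$.

If it is $b$, use the exact estimates $\{b,p_0\}$. The rule returns $b$, but the only Pareto optimal vector is $p_0$, which is better by $2\varepsilon$ in coordinate 2.

If it is $p_K$, use the exact estimates $\{b,p_K\}$. Agent 1 loses $2\varepsilon$.

If it is $p_k$ with $k<K$, use the estimates $\{b,p'_0,p_k,p_{k+1}\}$. Let them be exact, except that the true first coordinate of the last solution is $1-k\lambda$. Then $b$ and $p_k$ are dominated. Each of the other two solutions exceeds the output $p_k$ by $2\varepsilon$ in some coordinate. ∎

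Estimating a mean to accuracy $\varepsilon^2$ takes order $\varepsilon^{-4}$ samples. This leads to the question of the paper:

> *Without convexity, must the error be squared to pass from weak to strong Pareto optimality?*

## 3 Strong Pareto methods without convexity

### 3.1 Repeated random dictatorship

Algorithm 1 keeps a vector $q_t$ of guaranteed returns. In each round a random agent raises its own guarantee as far as the oracle allows, and every agent gives up $\eta$. The step is that of the constraint method [8]. The random choice is modeled on random serial dictatorship [9], except that agents are drawn repeatedly.

**Algorithm 1** (Repeated random dictatorship)

*Input:* $x_0$, a vector $q_0$ with $J(x_0)-\varepsilon/2\preceq q_0\preceq J(x_0)$, an $\eta$-gap oracle, and $T$.

For $t=0,\dots,T-1$:

1. Draw $i_t$ uniformly from $[n]$. Set $v=q_t^{i_t}$, $v'=2$ and $x_{t+1}=x_t$.
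2. While $v'-v>\eta$, query $q_t[i_t\leftarrow s]$ with $s=(v+v')/2$. If a solution is returned, store it as $x_{t+1}$ and set $v=s$. Otherwise set $v'=s$.
3. Set $q_{t+1}=q_t[i_t\leftarrow v]-\eta$.

*Output:* $x_T$.

The oracle may choose its answers adversarially, knowing the entire past.

**Lemma 2.** *For every $t<T$,*
$$J(x_{t+1})\succeq q_{t+1},\qquad q_{t+1}\succeq q_t-\eta,\qquad q_{t+1}^{i_t}\ge u^{i_t}(q_t)-2\eta .$$

*Proof.* By induction, $J(x_t)\succeq q_t$. Step 2 maintains three invariants: $J(x_{t+1})\succeq q_t[i_t\leftarrow v]-\eta$; $v\ge q_t^{i_t}$; and $q_t[i_t\leftarrow v']$ is not attainable. The first two give the first two claims. The third gives $u^{i_t}(q_t)<v'\le v+\eta$ when the step ends, which is the last claim. ∎

**Theorem 3.** *Let $\beta\in(0,1)$ and*
$$T=\big\lceil n^2\ln\lceil2/\varepsilon\rceil+n\ln(1/\beta)\big\rceil,\qquad \eta\le\frac{\varepsilon}{2(T+1)}.$$
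*Algorithm 1 makes at most $T\lceil\log_2(3/\eta)\rceil$ oracle calls. Its output always satisfies $J(x_T)\succeq J(x_0)-\varepsilon$. With probability at least $1-\beta$, it is an $\varepsilon$-Pareto improvement of $x_0$.*

*Proof.* Lemma 2 gives $J(x_t)\succeq q_t\succeq q_0-T\eta\succeq J(x_0)-\varepsilon$ for all $t\le T$. In particular $q_t\succeq-1$, so each bisection starts on an interval of length at most 3. This proves the first two claims.

Lemma 2 also gives, for every $t<T$,
$$J_{i_t}(x_T)\ge q_{t+1}^{i_t}-(T-t-1)\eta\ge u^{i_t}(q_t)-\varepsilon/2.\tag{2}$$

Let $m=\lceil2/\varepsilon\rceil$ and $G=\{\varepsilon/2,\varepsilon,\dots,m\varepsilon/2\}^n$. For a fixed $w\in G$, define
$$I_t(w)=\{i\in[n]:u^i(q_t)>w^i+\varepsilon/2\}.$$
Let $E_w$ be the event that, for all $t<T$, the set $I_t(w)$ is nonempty and $i_t\notin I_t(w)$. The set $I_t(w)$ is determined before $i_t$ is drawn. Hence $\Pr(E_w)\le(1-1/n)^T$, and
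$$\Pr\Big(\bigcup_{w\in G}E_w\Big)\le m^ne^{-T/n}\le\beta .$$

Suppose that no $E_w$ occurs. Choose $w\in G$ with $J(x_T)\preceq w\preceq J(x_T)+\varepsilon/2$. By (2), $i_t\notin I_t(w)$ for every $t$. Since $E_w$ does not occur, $I_t(w)$ is empty for some $t$. For that $t$,
$$u(q_t)\preceq w+\varepsilon/2\preceq J(x_T)+\varepsilon .$$
By (1), some Pareto optimal $y$ has $J(y)\preceq u(q_t)\preceq J(x_T)+\varepsilon$. ∎

**Remark 1** (Irreducible errors). If a solver cannot do better than a small error $\eta$, Theorem 3 with constant $\beta$ gives $\varepsilon=O(n^2\eta\log(1/\eta))$. By Proposition 1, scalarizations of $\eta$-estimates cannot do better than order $\sqrt\eta$ when $n\ge3$.

**Remark 2** (Smooth convex problems). Suppose that $X$ is compact and convex with diameter $R$, and that the $J_i$ are concave and $L$-smooth on the ambient space. Nesterov's scheme for a maximum of smooth convex functions [10, §2.3] minimizes $\max_i(q^i-J_i)$ over $X$ to accuracy $\eta$ with $O(1+\sqrt{LR^2/\eta})$ first-order calls. This gives a gap oracle. So for each fixed $n$, Theorem 3 yields the rate $\varepsilon^{-1/2}$, up to logarithms, for objectives of the kind studied in [4].

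### 3.2 Selecting from estimates

When estimates of all solutions are available, we can either remove the randomness or save a factor $n$. The rule keeps a set of possible outputs and moves whenever this shrinks the set by a fixed fraction, in the spirit of the halving algorithm [11].

Fix $\theta\in(0,1)$. Partition $[0,1]^n$ into $\lceil2/\varepsilon\rceil^n$ cells of side at most $\varepsilon/2$. For each cell that contains an estimate, choose one solution with its estimate in that cell, and let $W$ be the set of chosen solutions. Put
$$N=\min\{\lceil2/\varepsilon\rceil^n,|X|\}\ge|W|,\qquad K=\lfloor\theta^{-1}\ln N\rfloor+1 .$$
For $x\in X$ and $0\le t\le K$, define
$$C(x)=\{y\in X:\hat J(y)\succeq\hat J(x)-2\eta\},$$
$$V_t(x)=\{w\in W:\hat J(x)\preceq\hat J(w)+\varepsilon/2+2(K-t)\eta\}.$$
Every $y$ with $J(y)\succeq J(x)$ lies in $C(x)$. So by (1),
$$C(x)\text{ contains a solution that is Pareto optimal for the true } J.\tag{3}$$

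**Algorithm 2** (Selection by shrinking)

1. Start with $t=0$. While some $y\in C(x_t)$ has $|V_{t+1}(y)|\le(1-\theta)|V_t(x_t)|$, set $x_{t+1}=y$ and increase $t$.
2. *Randomized output:* return a uniformly random element of $V_t(x_t)$.
3. *Deterministic output, for $\theta=1/n$:* for each $i$, choose $y_i\in C(x_t)$ maximizing $\hat J_i$. Return an element of $\bigcap_iV_{t+1}(y_i)$.

**Theorem 4.** *Let $\hat J$ be an $\eta$-estimate with*
$$\eta\le\frac{\varepsilon}{4(\theta^{-1}\ln N+2)}.$$
*Either output $w$ of Algorithm 2 satisfies $J(w)\succeq J(x_0)-\varepsilon$. The randomized output succeeds with probability greater than $1-\theta$. For $\theta=1/n$, the deterministic output exists and always succeeds.*

*Proof.* By the choice of $W$, the set $V_t(x)$ is nonempty for all $x$ and $t\le K$. If the loop reached $t=K$, we would have $1\le|V_K(x_K)|\le e^{-\theta K}N<1$. So it stops at some $t<K$.

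The definitions give $V_{s+1}(y)\subseteq V_s(x)$ whenever $y\in C(x)$. Hence the output lies in $V_t(x_t)\subseteq V_0(x_0)$, and
$$J(x_0)\preceq J(w)+\varepsilon/2+2(K+1)\eta\preceq J(w)+\varepsilon .$$
The same calculation shows that
$$w\in V_{t+1}(y)\ \Longrightarrow\ J(y)\preceq J(w)+\varepsilon.\tag{4}$$
Because the loop has stopped,
$$|V_t(x_t)\setminus V_{t+1}(y)|<\theta\,|V_t(x_t)|\quad\text{for every } y\in C(x_t).\tag{5}$$

Use (3) to fix a Pareto optimal $y^*\in C(x_t)$ before the output is drawn. By (5), the randomized output lies in $V_{t+1}(y^*)$ with probability greater than $1-\theta$. It then succeeds by (4).

For $\theta=1/n$, apply (5) to $y_1,\dots,y_n$. Together they exclude fewer than $|V_t(x_t)|$ elements, so some $w$ lies in every $V_{t+1}(y_i)$. Since $\hat J_i(y^*)\le\hat J_i(y_i)$ for each $i$, this $w$ also lies in $V_{t+1}(y^*)$. It succeeds by (4). ∎

**Remark 3** (Covering the front). Run the deterministic rule from every $x_0$ with the same estimate. Every solution is then matched up to $\varepsilon$ by one of the outputs, and every output is $\varepsilon$-Pareto optimal. So no part of the front is lost.

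With two agents, the logarithm is unnecessary.

**Proposition 5.** *For $n=2$ and $\eta\le\varepsilon/10$, a deterministic rule always succeeds.*

*Proof.* Put $\delta=2\eta$ and identify each solution $y$ with the vector $\hat J(y)-\hat J(x_0)$. It suffices to find $x$ and $z$ such that $z\succeq-2\delta$ and $y\preceq z+4\delta$ for all $y\in C(x)$. Indeed, (3) then shows that $z$ succeeds, because $4\delta+2\eta\le\varepsilon$.

Let $a$ maximize $a^1+a^2$ among solutions with $a\succeq0$. If $a\succeq\delta$, every $y\in C(a)$ satisfies $y\succeq a-\delta\succeq0$. Then $y^1+y^2\le a^1+a^2$, so $y\preceq a+\delta$, and we take $x=z=a$.

Otherwise assume by symmetry that $a^2<\delta$. Let $b$ maximize $b^1$ subject to $b^2\ge-\delta$. Note that $b^1\ge a^1$.

If $b^1<\delta$, take $x=x_0$ and let $z$ maximize $z^2$ over $C(x_0)$. Every $y\in C(x_0)$ has $y^2\le z^2$ and $y^1\le b^1<\delta\le z^1+2\delta$.

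If $b^1\ge\delta$, take $x=b$ and let $z$ maximize $z^1$ subject to $z^2\ge-2\delta$. Every $y\in C(b)$ has $\max\{0,a^1-\delta\}\le y^1\le z^1$. Either $y^2<0$, or $y\succeq0$ and hence $y^2\le a^1+a^2-y^1<2\delta$. In both cases $y^2\le z^2+4\delta$. ∎

### 3.3 Learning in Markov games

**Corollary 6.** *Consider a Markov game with known rewards and a simulator that samples from $P(\cdot\mid s,a)$. Let $X$ be any policy class satisfying Assumption 1, and let $x_0\in X$. With probability at least $1-\beta$, an $\varepsilon$-Pareto improvement of $x_0$ in $X$ can be found from*
$$\widetilde O\!\left(\frac{n^2\,|\mathcal S|^2\,|\mathcal A|}{(1-\gamma)^2\,\varepsilon^2}\right)$$
*samples. The notation hides logarithms of $|\mathcal S|$, $|\mathcal A|$, $1/\varepsilon$ and $1/\beta$.*

*Proof.* Let $r=\lceil\log_2(2/\beta)\rceil$ and $\eta=\varepsilon/\big(8r(n\ln\lceil2r/\varepsilon\rceil+1)\big)$. Given an $\eta$-estimate, run the randomized version of Algorithm 2 $r$ times with tolerance $\varepsilon/r$ and $\theta=1/2$. Start each run from the previous output. Each run costs every agent at most $\varepsilon/r$. So if any run succeeds, the last output is an $\varepsilon$-Pareto improvement of $x_0$. All runs fail with probability at most $\beta/2$.

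The estimate comes from the standard simulation argument [12]. Let $\delta=(1-\gamma)\eta/2$, and draw
$$M=\Big\lceil\frac{|\mathcal S|\ln2+\ln(2|\mathcal S||\mathcal A|/\beta)}{2\delta^2}\Big\rceil$$
samples from each pair $(s,a)$. Apply Hoeffding's inequality to every pair and every subset of $\mathcal S$. With probability at least $1-\beta/2$, all empirical transition distributions are within total variation $\delta$ of the true ones.

On this event, the true and empirical trajectories of any policy can be coupled so that they differ by time $t$ with probability at most $t\delta$. The returns therefore differ by at most $(1-\gamma)\sum_t\gamma^tt\delta\le\eta/2$. Rounding the empirical returns down to multiples of $\eta/2$ gives an $\eta$-estimate. The number of samples is $|\mathcal S||\mathcal A|M$. ∎

The exponent of $\varepsilon$ is optimal. When all agents share one reward, the problem includes choosing an $\varepsilon$-optimal arm, which needs $\Omega(\varepsilon^{-2})$ samples [13]. We do not claim that the other factors are optimal.

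## 4 Lower bounds

Both constructions use a partially ordered set of solutions. Moving up helps the first $n-1$ agents and appears to cost agent $n$ a small amount, but some moves are in fact free. The sets are finite, so they can be realized by deterministic stationary policies in a one-state game.

Let $X$ be finite and let $v:X\to[0,1]^{n-1}$ be injective. Write $x\le z$ for $v(x)\preceq v(z)$. Suppose that all coordinates of $v$ are multiples of one number greater than $\varepsilon$. Then
$$v(x)\preceq v(z)+\varepsilon\ \Longrightarrow\ x\le z.\tag{6}$$
Give each solution a rank $\rho(x)\in\{0,\dots,D\}$, where $D\ge3$ and only $x_0$ has rank 0. Call $y$ a *child* of $x$ if $x\le y$ and $\rho(y)=\rho(x)+1$.

Let $\varepsilon\le1/2$ and $\lambda=2\varepsilon/D$. For a set $M\subseteq X\setminus\{x_0\}$, define
$$J^M(x)=\big(v(x),\ 1-\lambda\rho(x)+\lambda\mathbf 1[x\in M]\big)\in[0,1]^n .$$
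The single map $\hat J=J^{\emptyset}$ is a $\lambda$-estimate of every $J^M$.

**Lemma 7.** *A solution $z$ is not an $\varepsilon$-Pareto improvement of $x_0$ for $J^M$ in either of the following cases:*

*(a) $\rho(z)=D$;*

*(b) every $x\le z$ lies outside $M$ and has a child in $M$.*

*Proof.* In case (a), agent $n$ loses at least $(D-1)\lambda\ge4\varepsilon/3$.

In case (b), let $J^M(x)\preceq J^M(z)+\varepsilon$. By (6), $x\le z$. So $x\notin M$, and $x$ has a child $y\in M$. The two have the same last coordinate, while $v(y)\succeq v(x)$ and $v(y)\ne v(x)$. Thus $x$ is not Pareto optimal. ∎

We group the first $n-1$ agents into $p=\lfloor(n-1)/2\rfloor$ pairs and give a leftover agent the return 0. For $n\ge3$ we have $p\ge n/4$ and $p+1\ge n/2$.

A pair can store a string. For a string $\sigma$ over $B\ge2$ letters, let $[a,b]\subseteq[0,1]$ be its $B$-adic interval, and put $c(\sigma)=(a,1-b)\in[0,1)^2$. Then $c(\sigma)\preceq c(\sigma')$ exactly when $\sigma$ is a prefix of $\sigma'$.

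**Theorem 8.** *Let $n\ge3$, $\varepsilon\le n^{-4}$ and $\eta\ge30\,\varepsilon/(n^2\ln(1/\varepsilon))$. Every selection rule, randomized or not, fails with probability greater than $\varepsilon^{n/2}$ on some instance. In particular, no deterministic rule always succeeds.*

*Proof.* Let $k$ be the largest integer with $p2^k<1/\varepsilon$. Since $2p<n\le\varepsilon^{-1/4}$, we have $k\ge\frac34\log_2(1/\varepsilon)>3$.

*The solutions.* The state of a pair is $(g,\sigma)$, where $g\in[p]$ is its *floor* and $\sigma$ is a binary string of length at most $k$. Its two returns are $(g-1+c(\sigma))/p$. These are multiples of $1/(p2^k)>\varepsilon$. The state $(g,\sigma)$ is below $(g',\sigma')$ exactly when $g<g'$, or when $g=g'$ and $\sigma$ is a prefix of $\sigma'$.

Let $X$ consist of the $p$-tuples of states such that
$$\text{for every } g\in[p],\text{ at least } g \text{ pairs are on floors } 1,\dots,g.\tag{7}$$
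In other words, the floors form a parking function [14]. The rank of a solution is the sum of $(g-1)(k+1)+|\sigma|$ over its pairs, and it is monotone in the order. In $x_0$, every pair is on floor 1 with the empty string.

Call a floor *finished* if it holds exactly one pair and that pair's string has length $k$. Call a solution *terminal* if all its floors are finished. Every terminal solution has rank
$$D=\frac{(k+1)p(p-1)}2+pk\ \ge\ \frac{kp(p+1)}2\ \ge\ \frac3{64}\,n^2\log_2\frac1\varepsilon .$$
Hence $D\ge3$ and $\lambda=2\varepsilon/D\le\eta$.

*Claim: a nonterminal $x$ has children, and no $z\in X$ lies above all of them.*

Let $g$ be the lowest unfinished floor of $x$. The lower floors hold exactly $g-1$ pairs, so floor $g$ is occupied by (7). Consider any pair on floor $g$, with string $\sigma$.

- If $|\sigma|<k$, replacing $\sigma$ by $\sigma0$ or by $\sigma1$ gives two children. Any $z$ above both has this pair on a floor higher than $g$.
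- If $|\sigma|=k$, floor $g$ holds a second pair, because it is unfinished. So at least $g+1$ pairs are on floors $1,\dots,g$, and $g<p$. Moving our pair to floor $g+1$ with the empty string preserves (7) and gives a child. Any $z$ above this child also has the pair on a floor higher than $g$.

A solution above all children of $x$ is also above $x$. It therefore has at most $g-1$ pairs on floors $1,\dots,g$, which contradicts (7). This proves the claim.

Passing repeatedly to children shows that every solution lies below a terminal one, and that nonterminal solutions have rank less than $D$.

*The hidden instance.* For a terminal $\tau$, let $M_\tau=\{x:x\not\le\tau\}$. Every output $z\le\tau$ fails for $J^{M_\tau}$. If $z$ is terminal, this is Lemma 7(a). Otherwise every $x\le z$ is nonterminal and lies outside $M_\tau$. By the claim it has a child in $M_\tau$, so Lemma 7(b) applies.

There are $p!\,2^{kp}\le(p2^k)^p<\varepsilon^{-n/2}$ terminal solutions. The rule sees only $\hat J$, so the distribution of its output does not depend on $\tau$. For some $\tau$, the output therefore lies below $\tau$ with probability greater than $\varepsilon^{n/2}$. ∎

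The next theorem treats rules that may fail with constant probability. Theorem 4 shows that these can work at accuracy of order $\varepsilon/\Lambda$, where $\Lambda=n\log_2(1/\varepsilon)$.

**Theorem 9.** *Let $n\ge3$, $\varepsilon\le n^{-20}$ and $\eta\ge11\,\varepsilon\log_2(3\Lambda)/\Lambda$. Every selection rule succeeds with probability at most $1/4$ on some instance.*

*Proof.* Let $B=\lceil2\Lambda\rceil\le3\Lambda$, and let $k$ be the largest integer with $B^k<1/\varepsilon$. Our assumptions give $3\le n\le\varepsilon^{-1/20}$ and $\log_2(1/\varepsilon)\le\varepsilon^{-1/5}$. So $B\le\varepsilon^{-3/10}$ and $k\ge3$. It follows that $k\ge\frac34(k+1)\ge\frac34\log_2(1/\varepsilon)/\log_2B$. Thus $D=pk$ satisfies
$$\frac{3\Lambda}{16\log_2(3\Lambda)}\le D\le\frac\Lambda2 ,$$
and $\lambda=2\varepsilon/D\le\eta$.

Let $X$ be the set of strings of length at most $D$ over $B$ letters, ranked by length. Cut each string into $p$ consecutive blocks of $k$ positions, where later blocks may be incomplete or empty. Store block $j$ in pair $j$ using $c$. All coordinates are multiples of $B^{-k}>\varepsilon$, and $x\le z$ exactly when $x$ is a prefix of $z$.

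Form $M$ by choosing one uniformly random child of each string of length less than $D$. Fix an output $z$. If it has length $D$, it fails by Lemma 7(a). Otherwise all its prefixes have a child in $M$, so by Lemma 7(b) it can succeed only if one of its prefixes lies in $M$. This has probability at most $D/B\le1/4$.

The output is independent of $M$. By averaging, some $M$ gives success probability at most $1/4$. ∎

We can now state the optimal accuracy.

**Theorem 10.** *For two agents, $\varepsilon/10\le\eta^*(2,\varepsilon)\le\varepsilon/2$. For $n\ge3$ and $\varepsilon\le n^{-4}$,*
$$\frac{\varepsilon}{6\,n^2\ln(1/\varepsilon)}\ \le\ \eta^*(n,\varepsilon)\ \le\ \frac{30\,\varepsilon}{n^2\ln(1/\varepsilon)} .$$

*Proof.* For $n\ge3$, the upper bound is Theorem 8. The lower bound is Theorem 4 with $\theta=1/n$, because $4(n^2\ln\lceil2/\varepsilon\rceil+2)\le6n^2\ln(1/\varepsilon)$ when $n\ge3$ and $\varepsilon\le1/81$.

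For $n=2$, the lower bound is Proposition 5. For the upper bound, let $\eta>\varepsilon/2$ and $\eta'=\min\{\eta,1/2\}$. Take two solutions, both estimated at $(1/2,1/2)$. Give the selected one the true returns $1/2-\eta'$, and the other $1/2+\eta'$. The rule fails because $2\eta'>\varepsilon$. ∎

**Remark 4** (Optimality of Algorithm 1). In both constructions, $\hat J$ gives a $2\lambda$-gap oracle. Neither its answers nor $J^M(x_0)$ depend on $M$. So Theorems 8 and 9 hold, with doubled constants, for algorithms making any number of gap queries. Taking $\beta=\varepsilon^{n/2}$ in Theorem 3 gives $T=O(n^2\log(1/\varepsilon))$. Thus, at this failure probability and in the range of Theorem 8, Algorithm 1 tolerates the largest possible oracle error up to an absolute constant.

## 5 Related works

**Multi-agent and multi-objective reinforcement learning.** The closest work is [4], from which we take the problem and the notion of $\varepsilon$-Pareto optimality. Qiu et al. [7] obtain $\widetilde O(\varepsilon^{-2})$ sample bounds for the Tchebycheff scalarization and its smoothed version over stochastic policies, whose return set is convex. Their error is measured in the scalarized value. They also show that the commonly used Pareto suboptimality gap vanishes exactly on the weak Pareto set. Wang [15] determines, up to logarithms, the sample complexity of optimizing all weighted sums at once. In Pareto set identification [16, 17], the suboptimal solutions that may be returned are controlled by a gap of the weak type. Remark 3 gives a strong version of that guarantee.

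**Multi-objective optimization.** Recent analyses of gradient aggregation give weak optimality for convex objectives, and strong optimality under strict convexity [3]. Henzinger et al. [18] and Hartman et al. [19] study approximate leximin solutions. The reduction in [19] needs no convexity, but its solver must satisfy the constraints of each subproblem exactly. Estimated returns do not provide such a solver, and errors in the constraints are the difficulty addressed here. For two lexicographically ordered convex objectives, Zhang et al. [20] show that zero-respecting first-order methods cannot approximate the exact optimal value. They solve a one-sided version near-optimally by bisection on a level, following Nesterov [10], and Step 2 of Algorithm 1 is the same device. We know of no earlier result that reaches Definition 2 at nearly linear accuracy without convexity, nor of an earlier matching lower bound.

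## 6 Conclusion

For bounded returns with a closed return set, an $\varepsilon$-Pareto improvement can be found at an accuracy that is nearly linear in $\varepsilon$. For $n\ge3$ and $\varepsilon\le n^{-4}$, the exact order for deterministic rules is $\varepsilon/(n^2\log(1/\varepsilon))$, whereas scalarizations need $O(\varepsilon^2)$.

Three questions remain open. For constant failure probability, Theorems 4 and 9 differ by a factor $\log(n\log(1/\varepsilon))$. We do not know whether the factor $n$ saved by Algorithm 2 can also be saved with polynomially many gap queries. Finally, Algorithm 1 relies on a global feasibility solver, and its behavior with purely local policy gradient steps is not covered by our analysis.
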